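# Optimization with additional variables: a short proof by cutting planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear program is solved for every right-hand side, together with its dual, by an algorithm that is linear in the right-hand side, runs in time $T$ and makes at most $q$ comparisons. Improving a result of Norton, Plotkin and Tardos, Jüttner proved that after adding a fixed number of variables, confined to a polyhedron $\mathcal R$ with $O(T)$ constraints, the program can be solved in time $O(Tq^{\dim\mathcal R})$. We give a simpler proof. It maintains one shrinking convex set, and answers each comparison at an arbitrary point of this set. The dual solution is read off from one linear program of fixed dimension.

## 1 Introduction

A linear program often becomes easy once the values $y$ of a few variables are fixed, and one would like to optimize over $y$ as well. Megiddo's parametric search [7] runs the algorithm for the easy problem on the unknown optimal $y$, and settles each comparison as it arises. The algorithm has to be *linear* in the data that depend on $y$: it may add and compare such numbers, but not multiply them together. Section 2 gives the definition.

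Norton, Plotkin and Tardos extended the method from one parameter to any fixed number of them (see also Cohen and Megiddo [3] and Toledo [11]), with the following consequence.

**Theorem 1.1 ([9]).** *Let $\max\{cx: Ax\le b\}$ be solved for every $b$ by an algorithm that is linear in $b$, takes time $T$ and makes at most $q$ comparisons. If $B$ has a fixed number $k$ of columns, then $\max\{cx+dy: Ax+By\le b\}$ can be solved in time $O(Tq^{k+1})$.*

Jüttner [6] removed a factor of $q$. In his version the basic algorithm supplies dual solutions, and a dual solution of the extended program is computed too.

**Theorem 1.2 ([6]).** *In this setting time $O(Tq^k)$ suffices. If $y$ is restricted to a polyhedron $\mathcal R$, whose description is counted in $T$, then time $O(Tq^{\dim\mathcal R})$ suffices.*

The saving matters because $k$ is usually small. For example, the concurrent flow problem is a multicommodity flow problem with one additional column [9].

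The proof in [6] follows the optimal set through the simulation. At a comparison it solves the problem recursively on the corresponding hyperplane, and uses the sign of a dual multiplier to tell on which side the optimum lies. It keeps the polyhedron of previous answers and checks new answers against it. It then extends the parametric solution to the closure of the final region and applies a supergradient argument. Finally it assembles a dual solution by rescaling the multipliers of the recursive calls. The more recent account of parametric search by Cslovjecsek et al. [4], in the Lagrangian setting, finds the side by three recursive calls, two of them on hyperplanes shifted by a symbolic $\varepsilon$.

In Section 3 we prove Theorem 1.2 without locating the optimum at the comparisons. We collect valid inequalities and consider the convex set $W$ of points that satisfy them and would improve on the best solution found. A recursive call on a hyperplane removes the whole hyperplane from $W$. So $W$ lies on one side, and *any* point of $W$ answers the comparison. At the end of the run, all of $W$ follows a single branch of the basic algorithm, and one more inequality finishes the work. The same argument covers values of $y$ for which the basic problem is infeasible, a case not treated in [6].

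The bound is Jüttner's, and the ingredients have earlier sources. The symbolic run and the recursion on hyperplanes come from [7, 8, 9, 3], and supporting linear pieces serve as certificates in [3]. Our inequalities are Benders cuts [2]. Recovering a dual solution from the inequalities met during a search is a method of Grötschel, Lovász and Schrijver [5], and is combined with parametric search in [4]. Ashur and Har-Peled [1] likewise use lower-dimensional calls to expose constraints and confine the remaining candidates, for linear programs whose constraints are revealed by an oracle. What is offered here is the proof that results from letting the single set $W$ drive the whole search. The only algorithmic result it quotes is linear programming in fixed dimension.

## 2 Linear Algorithms

We use the model of [6], with arithmetic operations of unit cost. Besides its ordinary memory, the machine has a *limited access memory* (LAM). It can write a number into the LAM, add or compare two numbers of the LAM, and multiply one of them by an ordinary number. It has no other access to the LAM.

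**Definition 2.1.** An algorithm is **linear in $b$** if it receives $b$ in the LAM. Its output may be in the LAM as well.

An algorithm $\mathcal A$ *solves* the basic problem $\max\{cx:Ax\le b\}$ if for every $b$ it ends in one of the following ways.

- **(a)** It gives primal and dual optimal solutions $x,z$, that is, $Ax\le b$, $z\ge0$, $zA=c$ and $cx=zb$.
- **(b)** It gives a certificate of infeasibility: $z\ge 0$, $zA=0$ and $zb<0$.
- **(c)** It reports that the problem is feasible and unbounded.

The proof in [6] assumes that (a) always occurs. In case (b) we take $z$ to be in the ordinary memory; Remark 3.4 shows that this is inessential.

A linear algorithm can be run on the right-hand side $b-By$ with $y\in\mathbb R^k$ left as a symbol. Each LAM cell then holds an affine function of $y$, which for fixed $k$ costs a constant factor in time. Each comparison asks for the sign ($-$, $0$ or $+$) of an affine function $\ell(y)$, and the course of the run depends on $y$ only through these signs.

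**Claim 2.2.** *Let $\ell_1,\dots,\ell_s$ be the functions whose signs are asked in the run for $y_0$, and let*
$$C:=\{y\in\mathbb R^k:\ \operatorname{sign}\ell_i(y)=\operatorname{sign}\ell_i(y_0)\text{ for all } i\}.$$
*Suppose that the run ends with (a) or (b), and let $z$ be the vector it gives at $y_0$. Then the following holds for every $y\in C$.*

- *In case (a), the affine primal output $x(y)$ satisfies $Ax(y)\le b-By$ and $cx(y)=z(b-By)$.*
- *In case (b), $z(b-By)<0$.*

**Proof.** The run is the same for all $y\in C$. This gives case (b), and the feasibility of $x(y)$ in case (a). By weak duality, the affine function $h(y):=z(b-By)-cx(y)$ is nonnegative on $C$, and $h(y_0)=0$. The set $C$ is defined by equations and strict inequalities. So for $y\in C$ and small $\varepsilon>0$, the point $y_0-\varepsilon(y-y_0)$ is also in $C$. There $h$ takes the value $-\varepsilon h(y)$, hence $h(y)=0$. □

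We shall use the following result of Megiddo [8]; for the version with certificates see Schrijver [10, §15.3].

**Theorem 2.3.** *A linear program with a fixed number of variables and $n$ explicit constraints can be solved in time $O(n)$. The algorithm finds primal and dual optimal solutions, finds a Farkas certificate of infeasibility, or detects unboundedness.*

## 3 Eliminating the additional variables by cuts

We consider the problem
$$\max\{cx+dy:\ Ax+By\le b,\ y\in\mathcal R\},\qquad \mathcal R:=\{y\in\mathbb R^k: Ly\le l,\ Ey=e\}. \tag{1}$$

We may assume $\mathcal R\neq\emptyset$ and $1\le q\le T$. As is implicit in [6], the handling of the additional data is counted in $T$. Thus $L$ and $E$ have $O(T)$ rows, and an entry of $b$ or $B$ is available in constant time. The system $Ax\le b$ need not be explicit, since output vectors may be given by lists of their entries that can be nonzero.

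**Theorem 3.1.** *Suppose that $\mathcal A$ solves the basic problem in the sense of Section 2, is linear in $b$, takes time $T$ and makes at most $q$ comparisons. Then, for fixed $k$, problem (1) can be solved in time $O(Tq^{\dim\mathcal R})$. That is, we find primal and dual optimal solutions, find a certificate of infeasibility, or conclude that (1) is unbounded.*

**Proof.** Introduce a variable $t$ to stand for $cx$. If $z\ge0$ and $zA=\mu c$ with $\mu\in\{0,1\}$, we call the inequality
$$\mu t\le z(b-By) \tag{2}$$
a *cut*. Outcome (a) gives a cut with $\mu=1$, and outcome (b) gives one with $\mu=0$. If $(x,y)$ is feasible for (1), then $(cx,y)$ satisfies every cut.

We define a recursive procedure $\mathrm{Solve}(F)$, where $F$ is a nonempty affine subspace of $\mathbb R^k$. Each call keeps its own list $Z$ of cuts, and its own best feasible solution $(x^*,y^*)$ of (1), of value $\lambda$. At first the list is empty, there is no solution, and $\lambda=-\infty$. These data determine the convex set
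$$W:=\{(t,y):\ y\in F\cap\mathcal R,\ \ (t,y)\text{ satisfies the cuts in }Z,\ \ t+dy>\lambda\}.$$
The aim of the call is to make $W$ empty. Whenever a step below finds $W$ empty, the call returns its list and its best solution at once.

> **Solve$(F)$**
>
> 1. Choose any $(t_0,y_0)\in W$.
> 2. Run $\mathcal A$ symbolically on $b-By$. When it asks for the sign of $\ell$, let $F':=\{y\in F:\ell(y)=0\}$ and do the following.
>    - If $\emptyset\ne F'\ne F$, call $\mathrm{Solve}(F')$. Add its cuts to $Z$, keep the better of the two solutions, and choose $(t_0,y_0)\in W$ anew.
>    - Answer with the sign of $\ell(y_0)$.
> 3. If the run ends with (c), halt everything and declare (1) unbounded. Otherwise add to $Z$ the cut of the vector $z$ that the run gives at $y_0$.
> 4. Maximize $t+dy$ over $W$. If it is unbounded, halt everything and declare (1) unbounded. If the maximum is attained at $(t_1,y_1)$, store $(x(y_1),y_1)$ as the best solution and return.

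**Claim 3.2.** *The stored solutions are feasible for (1), and a declaration of unboundedness is correct. If $\mathrm{Solve}(F)$ returns, then $W=\emptyset$.*

**Proof.** We use induction on $\dim F$. In Step 2 the set $W$ only shrinks. We show that *every answer given is the correct sign at every point of $W$.*

If $F'$ is empty or equals $F$, then $\ell$ is constant on $F$, and there is nothing to prove. This is always the case when $\dim F=0$. Otherwise $\dim F'=\dim F-1$. By induction, once the results of $\mathrm{Solve}(F')$ have been taken over, $W$ has no point with $\ell(y)=0$. Since $W$ is convex, $\ell$ has the same sign throughout $W$, namely that of $\ell(y_0)$.

It follows that the simulation is always an initial part of the true run for the current $y_0$. When it ends, every $(t,y)\in W$ has $y$ in the set $C$ of Claim 2.2.

In case (c), problem (1) is unbounded because $y_0\in\mathcal R$. In case (b), the new cut is violated throughout $C$, so $W$ becomes empty.

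In case (a), the new cut reads $t\le cx(y)$ on $C$. Hence every point $(t,y)$ remaining in $W$ gives a feasible solution $(x(y),y)$ of value at least $t+dy$. So either Step 4 rightly declares unboundedness, or it raises $\lambda$ to at least the maximum of $t+dy$ over $W$, which empties $W$. □

Now call $\mathrm{Solve}(F)$ with $F$ the affine hull of $\mathcal R$, and suppose that it returns. Let its cuts be given by the pairs $(z_i,\mu_i)$. By Claim 3.2, the linear program
$$\max\{t+dy:\ \mu_it+z_iBy\le z_ib\ \text{ for all } i,\ \ Ly\le l,\ \ Ey=e\} \tag{3}$$
has no solution of value greater than $\lambda$.

If $\lambda$ is finite, then $(cx^*,y^*)$ is a solution of (3) of value $\lambda$, so the optimum of (3) is $\lambda$. Take optimal dual multipliers $\alpha_i\ge0$, $u\ge 0$, $w$ for (3), and put $z:=\sum_i\alpha_iz_i\ge0$. The dual constraint of $t$ is $\sum_i\alpha_i\mu_i=1$, so
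$$zA=c,\qquad zB+uL+wE=d,\qquad zb+ul+we=\lambda .$$
Thus $(x^*,y^*)$ and $(z,u,w)$ are primal and dual optimal solutions of (1).

If $\lambda=-\infty$, then (3) is infeasible. Its Farkas multipliers give in the same way $zA=0$, $zB+uL+wE=0$ and $zb+ul+we<0$, which certifies that (1) is infeasible.

It remains to bound the time.

**Claim 3.3.** *If $\dim F=j$, then $\mathrm{Solve}(F)$ collects $O(q^j)$ cuts and takes time $O(Tq^j)$.*

**Proof.** A call makes at most $q$ recursive calls, and none if $j=0$. It adds at most one cut of its own. So it collects at most $1+q+\dots+q^j$ cuts.

The simulation, and the computation of the coefficients $zb$ and $zB$ of the new cut, take time $O(T)$. Each choice of a point of $W$, and the maximization in Step 4, is a linear program with $k+1$ variables and $O(T+q^j)$ constraints. (To find a point of $W$ when $\lambda$ is finite, replace $t+dy>\lambda$ by $t+dy\le\lambda+1$, maximize $t+dy$, and compare the result with $\lambda$. This works because decreasing $t$ violates no cut.)

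There are at most $q+2$ such programs, and at most two if $j=0$. By Theorem 2.3 and $q\le T$, they take time $O(Tq^j)$ in all. The time bounds $\tau_j$ therefore satisfy $\tau_0=O(T)$ and $\tau_j\le q\,\tau_{j-1}+O(Tq^j)$. As $j\le k$ is bounded, $\tau_j=O(Tq^j)$. □

The affine hull of $\mathcal R$ is found in time $O(T)$ by a constant number of linear programs. Start with one point of $\mathcal R$. As long as one of the at most $k$ equations defining the hull of the chosen points fails somewhere on $\mathcal R$, add a point where it fails. At most $k$ points are added.

Finally, solving (3) and summing the $O(q^{\dim\mathcal R})$ vectors $\alpha_iz_i$ take time $O(Tq^{\dim \mathcal R})$. This proves the theorem. □

**Remark 3.4.** The theorem also holds if the certificate in case (b) is given in the LAM, so that it is an affine function $z(y)$ on $C$. Only Step 3 changes.

Let $j=\dim F$. The closure of $C\cap F$ is a polyhedron in $F$ with at most $q$ constraints. Write it as $\operatorname{conv}V+\operatorname{cone}D$. After splitting off its lineality space, trying all sets of at most $j$ constraints gives such $V$ and $D$, of size $O(q^j)$, in time $O(q^{j+1})$.

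The conditions $z(y)\ge0$ and $z(y)A=0$ hold on the whole closure. Hence the vectors $z(v)$ for $v\in V$, and $z(r)-z(0)$ for $r\in D$, define cuts with $\mu=0$. Add all of them to $Z$. For $y\in C\cap F$, the vector $z(y)$ is a nonnegative combination of these vectors, and $z(y)(b-By)<0$. So $y$ violates one of the new cuts, and $W$ becomes empty as before. The call adds $O(q^j)$ cuts in time $O(Tq^j)$, so both bounds of Claim 3.3 remain valid.
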